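# Concavity of the Optimal Investment and the Possible Constrained Regions for Homothetic Consumption-Wealth Utility with a Concave Borrowing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely lived investor in a Black–Scholes market has a homothetic utility of consumption and wealth. At wealth $x$ she may hold at most $g(x)$ in the stock, where $g$ is concave, nondecreasing, Lipschitz and positive at zero. We assume that the utility is homogeneous of nonzero degree, that its conjugate in consumption is $C^2$, and that Merton's finiteness condition holds. We prove that the optimal stock holding is a concave, nondecreasing function of wealth. It follows that an affine limit binds either nowhere or exactly above one threshold, and that a limit with $N$ affine pieces binds on at most $N$ intervals. This bound is attained. We then find all possible pairs of unconstrained and constrained regions. Unless the limit never binds, they are disjoint open sets, the first containing all small wealth levels and the second all large ones. Every such pair is produced by some $C^2$ concave limit, for each utility and market that we consider.

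## 1 Introduction

In the model of Merton (1971), an investor with constant relative risk aversion (CRRA) keeps a fixed share of her wealth in the stock. A borrowing limit changes this rule even at wealth levels where the limit is slack. Grossman and Vila (1992) and Vila and Zariphopoulou (1997) study this effect for affine limits. The latter paper shows, under a parameter restriction, that the limit binds exactly above one threshold. Zariphopoulou (1994) establishes smoothness of the value function for concave limits and utility of consumption.

Tian and Zhu (2022b) let utility depend on wealth as well as consumption, as in Bakshi and Chen (1996). Their smoothness theorem concerns a general concave limit. Their *two-regions property*, the existence of a single threshold, concerns a constant limit and requires a sign condition involving the unknown value function. The condition is left unverified for their additive and multiplicative examples; see also Tian and Zhu (2022a). They also note that the risky share falls with wealth inside the constrained region.

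This leaves a natural question. *What does a concave limit force on the shape of the optimal investment, and on the set where it binds?* We answer it for homothetic utilities satisfying Assumption 1 below.

Our first result, Theorem 1, is that the optimal investment is concave in wealth on the whole half-line. The closest results we know are those of Borell (2007) and Källblad and Zariphopoulou (2017). They show that concave risk tolerance passes from a utility of terminal wealth to the optimal portfolio when there is no constraint. Carroll and Kimball (1996) prove a related property of consumption. The portfolio results rest on log-concavity for a linear dual equation. With wealth in the utility function, the dual equation is in general nonlinear even where the limit is slack. We instead compare the value function with the orbits of a planar system.

Our second result, Theorem 2, identifies the possible constrained regions. A concave limit is slack at small wealth and, if it ever binds, it binds at all large wealth. There is no other restriction. Even for CRRA utility of consumption and a $C^2$ limit, the common boundary of the two regions can be a Cantor set of positive measure. Piecewise affine limits are much more rigid (Proposition 2).

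Section 2 sets up the model. Section 3 treats the optimal investment and Section 4 the constrained region. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Model Setup

The interest rate is $r\ge0$. The stock has drift $\mu>r$ and volatility $\sigma>0$, and is driven by a Brownian motion $B$. Put
$$\nu=\frac{\mu-r}{\sigma^2},\qquad \theta=\frac{(\mu-r)^2}{2\sigma^2}.$$
A *limit* is a concave, nondecreasing, Lipschitz function $g$ on $[0,\infty)$ with $g(0)>0$.

A strategy is a progressively measurable pair $(c,\pi)$, with $c\ge0$ locally integrable and $\pi$ locally square integrable. It is feasible from $x>0$ if the wealth process
$$dX_t=\pi_t[(\mu-r)dt+\sigma dB_t]+(rX_t-c_t)dt,\qquad X_0=x,$$
satisfies $X_t\ge0$ and $\pi_t\le g(X_t)$. For a discount rate $\delta>0$, the value function is
$$V(x)=\sup_{(c,\pi)\text{ feasible}}\mathbb E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt .$$

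**Assumption 1.** There is $R>0$, $R\ne1$, such that the following hold.

1. The function $f$ is concave, nondecreasing in each argument and homogeneous of degree $1-R$. On $(0,\infty)^2$ it is finite and $(1-R)f>0$. It is extended to the axes by monotone limits.
2. The function $p(x,\zeta)=\max_{c\ge0}\{f(c,x)-c\zeta\}$ is $C^2$ on $(0,\infty)^2$.
3. $\delta>(1-R)(r+\theta/R)$.

Assumption 1 is in force throughout. Without a limit, the value function is a multiple $V_M$ of $x^{1-R}$, and the optimal share is $\bar\pi_M=\nu/R$.

## 3 Concavity of the optimal investment

**Proposition 1.** *The value function is the unique concave $C^2(0,\infty)$ solution of*
$$\delta V=\max_{\pi\le g(x)}\Big[(\mu-r)\pi V'+\tfrac12\sigma^2\pi^2V''\Big]+p(x,V')+rxV' \tag{1}$$
*for which $(1-R)V(x)/x^{1-R}$ lies between two positive constants. The feedback controls*
$$c^*(x)=-p_\zeta(x,V'(x)),\qquad \pi^*(x)=\min\{\nu V'(x)/|V''(x)|,\ g(x)\}$$
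*are optimal.*

This is the analogue of Theorem 1 of Tian and Zhu (2022b). We include a proof because we allow $R>1$ and kinked limits. Moreover, their treatment of a junction point places one region on each side of it, and Theorem 2 shows that this configuration can fail.

The marginal gain from exceeding the limit is $Y=(\mu-r)V'+\sigma^2gV''$. The unconstrained and constrained regions are the open sets
$$\mathcal U=\{Y<0\},\qquad \mathcal B=\{Y>0\}.$$
Thus $\pi^*<g$ exactly on $\mathcal U$. Let $k_\infty=\lim_{x\to\infty}g(x)/x$.

**Lemma 1.** *If $k_\infty\ge\bar\pi_M$, then $V=V_M$ and $\mathcal U=(0,\infty)$. If $k_\infty<\bar\pi_M$, then $V\not\equiv V_M$, $\mathcal U$ contains an interval $(0,\underline x)$, and $\mathcal B$ contains a half-line $(\overline x,\infty)$.*

**Theorem 1.** *Under Assumption 1, for every limit $g$, the optimal investment $\pi^*$ is concave and nondecreasing on $(0,\infty)$. If $k_\infty<\bar\pi_M$, then $(\pi^*)''<0$ on $\mathcal U$, and the share $\pi^*(x)/x$ decreases strictly from $\bar\pi_M$ at $x=0+$ to $k_\infty$ at infinity.*

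The proof has three parts. *First*, the unconstrained equation is an autonomous system for the scaled marginal value $x^RV'$ and the relative risk aversion $-xV''/V'$. *Second*, monotonicity of $g$ gives a global lower bound on $x^RV'$. Together with joint concavity of $f$, this bound shows that a quantity controlling the curvature of $\pi^*$ can cross zero in only one direction. *Third*, if that quantity had the wrong sign, the orbit continued toward smaller wealth would contradict a comparison with $V$. None of this requires knowing where the limit binds.

## 4 Characterization of the Constrained Region

**Proposition 2.** *Under Assumption 1:*

1. *If a limit $g$ is affine on an interval $I$, then $\mathcal B\cap I$ is an interval, possibly empty.*
2. *If $g(x)=kx+L$ with $L>0$ and $0\le k<\bar\pi_M$, then $\mathcal U=(0,x^*)$ and $\mathcal B=(x^*,\infty)$ for some $x^*>0$.*
3. *If a limit is the minimum of $N$ affine functions, then $\mathcal B$ has at most $N$ components. For every $N$, utility and market, some bounded limit of this form gives exactly $N$.*

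Since $\pi^*$ is strictly concave on $\mathcal U$, a concave limit can follow it closely, passing above and below it at will. This leads to our second main result.

**Theorem 2.** *Fix a utility and a market satisfying Assumption 1. A pair $(O_U,O_B)$ of subsets of $(0,\infty)$ equals $(\mathcal U,\mathcal B)$ for some limit if and only if one of the following holds:*

1. *$O_U=(0,\infty)$ and $O_B=\emptyset$;*
2. *$O_U$ and $O_B$ are disjoint and open, $O_U$ contains an interval $(0,\underline x)$, and $O_B$ contains a half-line $(\overline x,\infty)$.*

*In the second case the limit can be chosen $C^2$ on $[0,\infty)$ and constant for large wealth.*

The difficulty is that moving the limit also moves the value function. We therefore prescribe the gap between the limit and a suitable measure of desired investment. We then solve for the value function and recover the limit afterwards.

## 5 Examples and Implications

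In each example we assume part 3 of Assumption 1. Parts 1 and 2 are immediate.

### 5.1 Time-separable preference

Let $f=c^{1-R}/(1-R)$. The single-threshold result of Vila and Zariphopoulou (1997), as stated by Tian and Zhu (2022b), assumes $\delta+\theta>r+k(\mu-r)/2$. Proposition 2 needs no such condition.

### 5.2 Additive and multiplicative specifications

Consider
$$f=\frac{\alpha c^{1-R}+\beta x^{1-R}}{1-R}\qquad\text{or}\qquad f=\frac{(c^{a_1}x^{a_2})^{1-\gamma}}{1-\gamma}.$$
In the first, $\alpha,\beta\ge0$ are not both zero. In the second, $a_1,a_2>0$, $a_1+a_2\le1$, $0<\gamma\ne1$, and $R=1-(a_1+a_2)(1-\gamma)$.

Tian and Zhu (2022b) obtain the two-regions property for these families conditionally, with $r=0$ and a constant limit. By Proposition 2 it holds for every $r\ge0$ and every affine limit of slope below $\bar\pi_M$.

### 5.3 A margin rule with a dollar ceiling

By Proposition 2, a suitable limit $\min(kx+L_1,L_2)$ is slack, binds, becomes slack again, and finally binds for good. In the second slack interval the investor declines credit that she would exhaust if she were poorer. By Theorem 1, her holding never falls as wealth rises.

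### 5.4 A free boundary of positive measure

Let $K\subset[1,2]$ be a Cantor set of positive measure. Assign $(0,1)$ and the gaps of even generation to $O_U$. Assign $(2,\infty)$ and the remaining gaps to $O_B$. Theorem 2 gives a $C^2$ limit with $cl(\mathcal U)\cap cl(\mathcal B)=K$.

## 6 Conclusion

For the homothetic utilities of Assumption 1, a concave limit produces a concave investment rule. An affine limit has at most one threshold, while a general concave limit can bind in any pattern over a compact range of wealth. We have not treated logarithmic or non-homothetic utility.

## Appendix: Proofs

**Notation.** Put $G=g/\nu$ and $H(x,v,\zeta)=\delta v-p(x,\zeta)-rx\zeta$. For a function $W$ with $W'>0$, put
$$T_W=\frac{H(x,W,W')}{\theta W'}.$$
For concave increasing $W$, equation (1) reads
$$T_W=\max_{0\le y\le G}\{2y+y^2W''/W'\}. \tag{A-1}$$
The maximizer is $\min(T_W,G)$. Equivalently, $T_W>0$ and
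$$W''=-W'\Lambda(T_W,G),\qquad \Lambda(T,G)=\begin{cases}1/T,&T\le G,\\ (2G-T)/G^2,&T\ge G.\end{cases} \tag{A-2}$$
The function $\Lambda$ is $C^1$ on $(0,\infty)^2$, and
$$\Lambda_T<0,\qquad \Lambda_G=\frac{2(T-G)_+}{G^3},\qquad T\Lambda=1-\frac{(T-G)_+^2}{G^2}. \tag{A-3}$$

By homogeneity, $p(x,\zeta)=x^{1-R}P(w)$ with $w=\zeta x^R$. Also $(1-R)P>0$; for $R<1$ this follows from $f(c,1)\ge c^{1-R}f(1,1)$ when $c\le1$. Define the following functions of $w$:
$$\kappa=-P',\quad \rho=r-\kappa,\quad j=wP'',\quad b=(1-R)P/w,\quad n=b+(1-R)\kappa .$$
Here $\kappa\ge0$ is the maximizing ratio $c/x$, and $n=(1-R)f(\kappa,1)/w>0$. Differentiation gives
$$wb'=-n,\qquad w\rho'=j,\qquad wn'=-n-(1-R)j, \tag{A-4}$$
together with $p_x=\zeta(b-R\kappa)$ and $p_{xx}=-R\zeta(n-Rj)/x$. Since $p$ is convex in $\zeta$ and concave in $x$,
$$0\le Rj\le n. \tag{A-5}$$

The function $b$ decreases from $\infty$ to $0$. For $R<1$ this holds because $P$ is positive and nonincreasing. For $R>1$ use $|P|/w=\min_c\{|f(c,1)|/w+c\}$. Let $w_0,w_M$ be the points at which $b$ takes the positive values
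$$b_0=\delta-(1-R)r,\qquad b_M=b_0+\theta-\theta/R .$$
Then $V_0=w_0x^{1-R}/(1-R)$ and $V_M=w_Mx^{1-R}/(1-R)$ solve (1) with $g\equiv0$ and $g\equiv\infty$, respectively.

Suppose $W$ is concave and $(1-R)W/x^{1-R}$ lies between two positive constants. Comparing slopes with the chords over $[x/2,x]$ and $[x,Kx]$, for large $K$, gives
$$C^{-1}\le x^RW'(x\pm)\le C,\qquad |T_W|\le Cx. \tag{A-6}$$

**Proof of Proposition 1.**

**Step 1: Verification.** Let $W$ be a solution in the stated class. In this step we also allow $g\equiv0$ and $g\equiv\infty$.

Given a feasible strategy, apply Itô's formula to $e^{-\delta t}W(X_t+\varepsilon e^{rt})$; such a shift is standard, as in Davis and Norman (1990). Since $f$ and $g$ are nondecreasing, along a localizing sequence $\tau_i\uparrow\infty$ we obtain
$$W(x+\varepsilon)\ge\mathbb E\int_0^{\tau_i}e^{-\delta t}f(c_t,X_t)dt+W(\varepsilon)\,\mathbb Ee^{-\delta\tau_i}.$$
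As $f$ has one sign, letting $i\to\infty$ and then $\varepsilon\to0$ gives $W\ge V$.

The feedback controls $x\kappa(x^RW')$ and $\nu\min(T_W,G)$ are locally Lipschitz and $O(x)$. They therefore generate a positive wealth process with finite moments of every real order. Along it,
$$Z(t):=\mathbb Ee^{-\delta t}W(X_t)=W(x)-\mathbb E\int_0^te^{-\delta s}f(c_s,X_s)ds.$$
By (A-6), $f(c_s,X_s)/W(X_s)$ is bounded below by a positive constant. Hence $Z(t)\to0$ exponentially, and $W=V$.

**Step 2: A viscosity solution.** Let $W$ be the value function with the additional restriction $\pi\ge0$. It is concave, and $V_0\le W\le V_M$ by Step 1.

We use the standard consequence of dynamic programming that $W$ is a viscosity solution of (A-1) on $(0,\infty)$. See Zariphopoulou (1994), Fleming and Soner (2006), and Proposition 5 of Tian and Zhu (2022b). That argument is local in $x$ and does not depend on the sign of $f$.

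**Step 3: Regularity.** We show that every concave viscosity solution with $V_0\le W\le V_M$ is $C^2$. Abbreviate $H(x,W(x),\zeta)$ to $H(x,\zeta)$. This function is concave in $\zeta$.

The function $V_0$ cannot touch $W$ from below, because the left side of (A-1) would then be zero and the right side positive. Thus
$$\sup_\zeta H(x,\zeta)\ge H(x,V_0'(x))=\delta(W-V_0)(x)>0. \tag{A-7}$$

Equation (A-1) holds at almost every point, so $H(x,W'(x\pm))\ge0$ everywhere. At a kink, test from above with parabolas of arbitrarily negative curvature, as Tian and Zhu (2022b) do. This gives $H(x,\cdot)\le0$ between the one-sided slopes. Concavity then makes $H(x,\cdot)$ vanish on that interval, contrary to (A-7). Hence $W\in C^1$, and $T_W\ge0$ is continuous.

Suppose $T_W(z)=0$. Near $z$ we have $W''=-W'/T_W$ almost everywhere, so
$$\frac{|W'(x)-W'(z)|}{|x-z|}\to\infty\qquad\text{as }x\to z.$$
By (A-7), $\eta=H_\zeta(z,W'(z))\ne0$. By concavity in $\zeta$,
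$$0\le H(x,W'(x))\le C|x-z|+\eta\,(W'(x)-W'(z)).$$
The last term is nonpositive on one side of $z$, so the difference quotient is bounded on that side. This contradiction proves $T_W>0$.

By (A-1), every test function touching $W$ from above has second derivative at least $-W'/T_W$. Thus $W$ is locally semiconvex, hence locally $C^{1,1}$. Equation (A-2) holds almost everywhere and has a continuous right side, so $W\in C^2$. Step 1 now gives $W=V$. ∎

From now on write $T=T_V$, $w=x^RV'$ and $A=-xV''/V'=x\Lambda(T,G)$. The functions $b,n,j,\rho$ are evaluated at $w$. Then
$$\mathcal U=\{T<G\},\qquad \mathcal B=\{T>G\},\qquad \pi^*=\nu\min(T,G).$$
Differentiating $\theta TV'=H(x,V,V')$ gives
$$\theta T'=\theta\,TA/x+b_0-b+\rho(A-R). \tag{A-8}$$
On $\mathcal U$, this is a first-order stationary form of Black's investment equation; see Källblad and Zariphopoulou (2017).

We also record a **stability** property. If limits $g_i$ converge locally uniformly to a limit $g$, then $T_i\to T$ in $C^1_{loc}$. Indeed, any subsequential limit of the concave functions $V_i$ is a viscosity solution between $V_0$ and $V_M$. It equals $V$ by Steps 3 and 1. Concavity gives $V_i'\to V'$ locally uniformly, and (A-2) and (A-8) give the claim.

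**Proof of Lemma 1.** If $k_\infty\ge\bar\pi_M$, then $g(x)\ge g(0)+\bar\pi_Mx$, and $V_M$ solves (1) with the limit slack everywhere. Otherwise $V_M$ fails to solve (1) for large $x$. Small wealth levels lie in $\mathcal U$ by (A-6). It remains to treat large wealth when $\gamma:=k_\infty/\nu<1/R$.

For $\lambda\ge1$ we have $g(\lambda x)\le\lambda g(x)$. Dividing a strategy by $\lambda$ therefore shows that $V(\lambda x)\le\lambda^{1-R}V(x)$. Hence $\lambda^{R-1}V(\lambda\,\cdot)$ converges to a multiple of $x^{1-R}$ as $\lambda\to\infty$. By concavity the derivatives converge, so $w$ has a positive limit at infinity.

Fix a small $\varepsilon>0$ and let $\ell=\varepsilon G(x)$. Since $(\log w)'=(R-A)/x$, the mean value theorem gives $x_1\in(x-\ell,x)$ and $x_2\in(x,x+\ell)$ with
$$|A(x_i)-R|/x_i=o(1)/\ell\qquad\text{as }x\to\infty.$$
The ratios $G(x_i)/G(x)$ and $V'(x_i)/V'(x)$ are $1+O(\varepsilon)+o(1)$. Taking $y=G$ in (A-1) yields
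$$T(x_i)\ge G(x)\,[2-R\gamma-O(\varepsilon)-o(1)].$$

For $\zeta=V'(x_i)$, the derivative of $y\mapsto H(y,V(y),\zeta)$ on $[x_1,x_2]$ is $O(V'(x))$, by (A-6). Concavity in $\zeta$ therefore gives
$$\theta T(x)V'(x)\ge\min_iH(x,V(x),V'(x_i))\ge\min_i\theta T(x_i)V'(x_i)-C\ell V'(x).$$
Letting $x\to\infty$ and then $\varepsilon\to0$, we get $\liminf T/G\ge2-R\gamma>1$. ∎

Five lemmas precede the proof of Theorem 1. A dot denotes differentiation in $s=\log x$. Put $u=A-R$, so that $\dot w=-uw$ and $\dot b=nu$.

**Lemma A.1.** *We have $b\le b_0+\theta$ at every wealth level.*

**Proof.** Suppose $b(s_0)=b_0+\theta+2\eta$ with $\eta>0$. By (A-6), $\rho$ is bounded, so we may choose $\varepsilon\in(0,R)$ with $\varepsilon|\rho|\le\eta$ everywhere.

Consider the open set where $b>b_0+\theta+\eta$ and $|u|<\varepsilon$. There (A-3) and (A-8) give $T'<0$. Since $G$ is nondecreasing, $A/x=\Lambda(T,G)$ increases. Thus $\dot A\ge A\ge R-\varepsilon$ almost everywhere on this set.

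If $u(s_0)\ge0$, it follows that $u\ge0$ and $b\ge b(s_0)$ for all $s\ge s_0$, and eventually $u\ge\varepsilon$. Then $w\to0$ as $s\to\infty$. If $u(s_0)<0$, the same argument run backward gives $u\le-\varepsilon$ for all sufficiently negative $s$. Then $w\to0$ as $s\to-\infty$. Both conclusions contradict (A-6). ∎

Fix $x_0=e^{s_0}\notin\mathcal B$. Let $\widehat V$ be the maximal solution of the unconstrained equation
$$\theta(\widehat V')^2+H(x,\widehat V,\widehat V')\widehat V''=0,\qquad \widehat V'>0,\quad H>0,$$
with the same value and slope as $V$ at $x_0$. We call its pair $(w,A)$ the *free orbit* through $x_0$. With $q=T_{\widehat V}'$, the calculation leading to (A-8) gives
$$\dot w=-uw,\qquad \dot A=A(1-qA),\qquad \theta q=\theta+b_0-b+\rho u. \tag{A-9}$$
This is an autonomous $C^1$ system. An orbit continues as long as it stays in a compact subset of $(0,\infty)^2$. The only equilibrium is $(w_M,R)$, which corresponds to $V_M$.

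Define $E=nu-\rho\dot A$. By (A-4),
$$\theta\dot q=-E-ju^2,\qquad \ddot A=(1-2qA)\dot A+A^2(E+ju^2)/\theta. \tag{A-10}$$
By (A-5), $n+ju=(n-Rj)+jA>0$. Consequently,
$$\text{where }\dot A=0,\quad \ddot A=A^2(n+ju)u/\theta\ \text{ has the sign of }u. \tag{A-11}$$

**Lemma A.2.** *On its domain, $\widehat V\le V$. Moreover, $\widehat V'\ge V'$ to the left of $x_0$, and $\widehat V'\le V'$ to the right.*

**Proof.** By (A-3), $\theta(V')^2+H(x,V,V')V''\ge0$. Subtract the equation for $\widehat V$. The difference $D=V-\widehat V$ satisfies
$$D''\ge\beta_0D+\beta_1D',\qquad D(x_0)=D'(x_0)=0,$$
with continuous coefficients and $\beta_0=-\delta\widehat V''/H(x,V,V')>0$. Comparison for cooperative linear systems gives $D,D'\ge0$ to the right of $x_0$, and $D,-D'\ge0$ to the left. ∎

**Lemma A.3.** *The free orbit has no point $s_1\le s_0$ with $u<0$ and $\dot A\ge0$. It has no point $s_1\ge s_0$ with $u<0$ and $\dot A\le0$.*

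**Proof.** In the first case, (A-11) shows that $\dot A>0$ at all $s<s_1$ in the domain. Thus $A\le A(s_1)<R$ there, and $w\le w(s_1)$. By Lemma A.2 and (A-6), $w$ is also bounded away from zero. Hence $q$ and $\dot A/A$ are bounded, and the orbit exists for all $s<s_1$. But $\dot w/w\ge R-A(s_1)>0$ forces $w\to0$ as $s\to-\infty$, a contradiction.

The second case is symmetric. It forces $w\to\infty$ as $s\to\infty$, contrary to Lemma A.2. ∎

**Lemma A.4.** *Suppose $V\not\equiv V_M$, $x_0\notin\mathcal B$ and $T'(x_0)\le T(x_0)/x_0$. Then $A(x_0)>R$, and $T''(x_0)$ exists and is negative.*

**Proof.** By (A-3), $TA/x=1+O((x-x_0)^2)$ near $x_0$. Thus $A$ is differentiable at $x_0$, and $w,A,\dot A,T'$ agree there with their counterparts on the free orbit. Differentiating (A-8) gives
$$\theta x_0T''(x_0)=-E(s_0)-ju^2.$$
It suffices to prove $u(s_0)>0$ and $E(s_0)>0$. We work on the free orbit, where the hypothesis says $\dot A(s_0)\ge0$.

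**Step 1: $u(s_0)>0$.** Lemma A.3 excludes $u(s_0)<0$. Applied just to the left of $s_0$, it also excludes $u(s_0)=0<\dot A(s_0)$. If $u(s_0)=\dot A(s_0)=0$, then $\widehat V=V_M$, and Lemma A.2 gives $V=V_M$, which is excluded.

**Step 2: If $u>0$, $\dot A\ge0$, $b\le b_0+\theta$ and $E=0$ at a point, then $\dot E>0$ there.** Put $h=\dot A/A=1-qA$. Since $\rho\dot A=nu>0$, both $\rho$ and $h$ are positive. By (A-9), $\theta q\ge\rho u>0$, so $h<1$. By (A-10),
$$\rho\ddot A=(2h-1)nu+juA^2\,\frac{\rho u}{\theta}\le(2h-1)nu+juA(1-h).$$
Using (A-4) and $A=R+u$, we obtain
$$\begin{aligned}
\dot E&=[n+(1-R)j]u^2+(n+ju)Ah-\rho\ddot A\\
&\ge n\,[u^2+(1-h)u+Rh]+ju\,[(1-R)u+(2h-1)A]\\
&=(n-Rj)\,[u^2+(1-h)u+Rh]+jh\,[2u^2+Ru+R^2].
\end{aligned}$$
The last expression is positive by (A-5) and $n>0$.

**Step 3: $E(s_0)>0$.** Suppose not. By Lemma A.1 and Step 2, we have $E<0<u$ on a maximal interval $(s_1,s_0)$. On $(s_1,s_0]$ we have $\rho\dot A\ge nu>0$. Both factors are positive at $s_0$, hence throughout.

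As $s$ decreases, therefore, $A$ and $b$ decrease, while $w$ and $\rho$ do not decrease. In particular, $b\le b_0+\theta$ persists. Also $q<1/A<1/R$, so (A-9) gives
$$b-b_M=\theta(1/R-q)+\rho u>0. \tag{A-12}$$
Thus $w<w_M$, and this part of the orbit lies in a compact subset of $(0,\infty)^2$.

Suppose $s_1$ is finite, so that the orbit continues through $s_1$. If $u(s_1)>0$, then $E(s_1)=0$, and Step 2 contradicts $E<0$ to its right. If $u(s_1)=0$, then $\dot A(s_1)>0$, because a nonconstant orbit cannot reach the equilibrium in finite time. Points just to the left of $s_1$ then contradict Lemma A.3.

Hence $s_1=-\infty$. By monotonicity the orbit converges backward to an equilibrium, which must be $(w_M,R)$. With $\rho_M=\rho(w_M)$,
$$b-b_M=\int_{-\infty}^snu\le\int_{-\infty}^s\rho\dot A\le\rho_Mu.$$
Combining this with (A-12) and $q<1/A$ gives $\rho_M-\rho>\theta/(RA)$. As $s\to-\infty$, the left side tends to $0$ and the right side to $\theta/R^2$. This is a contradiction. ∎

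**Lemma A.5.** *We have $T'\le T/x$ on $\mathcal U$.*

**Proof.** On a component of $\mathcal U$, the function $V$ follows a free orbit, and the claim is $\dot A\ge0$. Suppose $\dot A(s_0)<0$. Lemma A.3 gives $u(s_0)\ge0$. By (A-11), $\dot A<0$ throughout the part of the component to the left of $s_0$.

If the component has a left endpoint $z>0$, then $T(z)=G(z)$ and
$$T'(z)\le G'(z+)<G(z)/z,$$
by concavity and $G(0)>0$. This gives $\dot A>0$ just to the right of $z$, a contradiction. If the component extends to zero, then $u$ is bounded below by a positive constant near zero. Then $w\to\infty$, contrary to (A-6). ∎

**Proof of Theorem 1.** By Lemma 1 we may assume $k_\infty<\bar\pi_M$. Lemmas A.4 and A.5 give $T''<0$ on $\mathcal U$.

At a point of $\mathcal U$, the tangent to $T$ lies locally above $\min(T,G)$. At any other point, a supporting line of $G$ lies above $\min(T,G)$ and touches it. A continuous function touched locally from above by an affine function at every point is concave. So $\pi^*$ is concave. Being positive on $(0,\infty)$, it is also nondecreasing.

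Since $\pi^*(0+)=0$ and $\pi^*$ is strictly concave near zero, $\pi^*(x)/x$ is strictly decreasing. Near zero this share equals $\nu/A$, and $A$ decreases to a limit at least $R$ as $x\downarrow0$. By (A-6), that limit equals $R$. The limit of the share at infinity follows from Lemma 1. ∎

**Proof of Proposition 2.** We may assume $k_\infty<\bar\pi_M$.

**Parts 1 and 2.** On $I$, the function $g-\pi^*$ is nonnegative and convex. Its zero set $J=I\setminus\mathcal U$ is therefore an interval. Suppose $T=G$ at an interior point of $J$. Then $T-G$ has a local minimum there, so $T'=G'<T/x$. Lemma A.4 gives $T''<0$, which is impossible at such a minimum. Thus $\operatorname{int}J\subset\mathcal B\cap I\subset J$. This proves part 1, and part 2 follows with Lemma 1.

**Part 3.** The upper bound follows from part 1. For sharpness, we construct by induction a bounded limit with $N$ pieces and points $y_1<z_1<\dots<y_N<z_N$ such that $y_i\in\mathcal U$ and $z_i\in\mathcal B$. A constant limit gives $N=1$.

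Given such a $G$, let $(0,z)$ be the first component of $\mathcal U$. Let $\ell$ be the tangent to $T$ at some $x_0\in(0,z)$. Strict concavity gives
$$\ell(0)>0,\qquad \ell(z)>G(z),\qquad \ell'>T'(z)\ge G'(z-)\ge0.$$
Hence $\ell-G$ has a positive lower bound on $[x_1,\infty)$ for some $x_1\in(x_0,z)$. We may take $y_1=x_1$.

Set $G_\varepsilon=\min(G,\ell-\varepsilon)$. For small $\varepsilon$ it equals $G$ on $[x_1,\infty)$. Since $\ell\ge T$ on $(0,z)$, the limits $G$ and $\min(G,\ell)$ have the same value function. Stability gives $T_\varepsilon\to T$, so each $y_i$ and $z_i$ stays in its region for small $\varepsilon$.

If the new constrained region missed $(0,x_1)$, then $V_\varepsilon$ would solve (A-2) for $G$. Uniqueness would give $T_\varepsilon(x_0)=T(x_0)>G_\varepsilon(x_0)$, a contradiction. So there is a new constrained point below $y_1$, and Lemma 1 supplies an unconstrained point below that. ∎

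**Proof of Theorem 2.** Lemma 1 gives necessity and realizes the first case. Let $O_U,O_B$ be as in the second case.

**Step 1: A reference limit.** For $G\equiv1$, let $x^*$ be the threshold of Proposition 2. Then $T'(x^*)>0$, since otherwise Lemma A.4 would give $T<1$ just to the right of $x^*$.

Consider the $C^2$ limits $G_\eta=1-\eta(2x^*-x)_+^3$. By stability and (A-6), for small $\eta>0$ the function $T_\eta-G_\eta$ has exactly one zero in $(0,3x^*]$, and this zero is close to $x^*$. By Proposition 2(1) and Lemma 1, $T_\eta-G_\eta$ is positive on $[2x^*,\infty)$.

Replacing a limit $G$ by $\lambda G(\cdot/\lambda)$ dilates both regions by $\lambda$. We thus obtain an eventually constant $C^2$ limit $\bar G$ with regions $(0,z)$ and $(z,\infty)$, where $z>\overline x$ and $\bar G''<0$ on $(0,z]$. Denote its value function by $\bar V$, and put $\bar T=T_{\bar V}$.

By (A-8), $\bar T\in C^2$. By Lemmas A.4 and A.5, $\bar T''<0$ on $(0,z]$. Choose $0<x_0<\underline x$ and $z<x_1<x_2$ such that
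$$\bar T''<0,\qquad\bar G''<0,\qquad\bar V''<0\qquad\text{on }(0,x_2].$$

**Step 2: Prescribing the gap.** Choose $\chi\in C^\infty(0,\infty)$ with
$$\{\chi<0\}=O_U,\qquad\{\chi>0\}=O_B,\qquad\chi=-1\text{ on }(0,x_0].$$
Let $\phi_\varepsilon\ge0$ be smooth and convex, vanish exactly on $(-\infty,0]$, and have slope one on $[\varepsilon,\infty)$. Put
$$\Delta=\bar T-\bar G,\qquad d_\varepsilon=\phi_\varepsilon(\Delta)+\varepsilon\chi.$$
Since $(z,\infty)\subset O_B$, the function $d_\varepsilon$ has the sign of $\chi$ everywhere.

Let $W_\varepsilon=\bar V$ on $(0,x_0]$, and continue it as the solution of
$$W''=-W'\Lambda(T_W,\,T_W-d_\varepsilon)=:\Phi(x,W,W',d_\varepsilon).$$
This equation also holds on $(0,x_0]$, where $d_\varepsilon<0$. The function $\Phi$ is $C^1$, and $\Phi_d=0$ where $d\le0$. The function $\bar V$ solves the same equation with $\Delta_+$ in place of $d_\varepsilon$.

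On $[x_0,x_2]$ we have $d_\varepsilon\to\Delta_+$ uniformly. So $W_\varepsilon$ exists there for small $\varepsilon$ and converges to $\bar V$ in $C^2$.

The convergence also holds in $C^3$. To see this, differentiate the equation and consider the term $\Phi_d\,d_\varepsilon'$. The functions $d_\varepsilon'$ are bounded and converge uniformly away from $z$, while $\Phi_d$ is uniformly small near $z$. Consequently $T_{W_\varepsilon}\to\bar T$ in $C^2[x_0,x_2]$.

On $[x_1,x_2]$, we have $d_\varepsilon\to\Delta>0$ in $C^2$, and $\Phi$ is $C^2$ where $d>0$. Hence $W_\varepsilon\to\bar V$ in $C^4[x_1,x_2]$.

Define $G_\varepsilon=T_{W_\varepsilon}-d_\varepsilon$. Then $W_\varepsilon$ solves (A-2) for $G_\varepsilon$. Uniformly on $[x_0,x_2]$,
$$G_\varepsilon''=(1-\phi_\varepsilon'(\Delta))\,\bar T''+\phi_\varepsilon'(\Delta)\,\bar G''-\phi_\varepsilon''(\Delta)(\Delta')^2+o(1).$$
Since $0\le\phi_\varepsilon'\le1$ and $\phi_\varepsilon''\ge0$, this is negative for small $\varepsilon$. On $(0,x_0]$, the function $G_\varepsilon=\bar T+\varepsilon$ is concave, has slope at most $1/R$, and tends to $\varepsilon$ at zero.

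**Step 3: Returning to the reference solution.** Fix a smooth function $\xi$ equal to $0$ on a neighborhood of $(0,x_1]$ and to $1$ on a neighborhood of $[x_2,\infty)$. Put
$$W=(1-\xi)W_\varepsilon+\xi\bar V.$$
Define $G=G_\varepsilon$ on $(0,x_1]$, $G=\bar G$ on $[x_2,\infty)$, and
$$G=\frac{T_W}{1+\sqrt{1+T_WW''/W'}}\qquad\text{on }[x_1,x_2].$$

By (A-3), this formula is the unique solution of (A-2) for $G$ in the range $0<G<T_W$. The radicand is positive for $W=\bar V$, hence for small $\varepsilon$. The three definitions therefore agree near $x_1$ and $x_2$, and $G\in C^2(0,\infty)$.

Since $W\to\bar V$ in $C^4[x_1,x_2]$, we have $G\to\bar G$ in $C^2[x_1,x_2]$. For small $\varepsilon$, then, $G$ is concave on $(0,\infty)$. It is eventually constant, hence nondecreasing. Thus $g=\nu G$ is a limit.

For small $\varepsilon$, the function $W$ is concave, solves (A-2), and agrees with $\bar V$ near zero and infinity. By Proposition 1 it is the value function for $g$. Since $T_W-G$ has the sign of $\chi$, we obtain $\mathcal U=O_U$ and $\mathcal B=O_B$.

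Finally, multiply $G''$ by a cutoff with values in $[0,1]$ that vanishes near zero and equals one on $[x_0,\infty)$. Integrate back, keeping $G$ unchanged on $[x_0,\infty)$. The new limit is $C^2$ on $[0,\infty)$. It exceeds the old one only where that was already slack, so the value function and both regions are unchanged. ∎
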